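\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\arcsinh}{arcsinh}

\title{\bf Efficiency Bounds for Average Treatment Effects with Infinite-Variance Errors and Bounded Independent Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank-based synthetic control methods protect the pre-treatment fit against heavy tails, but their root-$n$ theory needs a central limit theorem for the $n$ post-treatment errors. We determine what is attainable when the errors have infinite variance in both periods. The setting is a linear panel regression with a fixed number of bounded controls, a pre-treatment period of length at least of order $n$, i.i.d.\ errors, and i.i.d.\ bounded effects that are independent of the errors. Suppose the error density has power tails and its characteristic function decays regularly like $\exp(-\sigma|\omega|^\kappa)$, where $0<\kappa\le2$. Then the average treatment effect can be estimated at the root-$n$ rate if and only if $\kappa<1$. For $\kappa\ge1$ we find the local minimax bound with its exact constant. Given $(\kappa,\sigma)$, an asymptotically normal estimator comes arbitrarily close to it. For standard Cauchy errors, the role of the error variance is played by $(4/\pi^2)\log\log n$. Among non-Gaussian symmetric stable laws, only those with tails heavier than the Cauchy allow the root-$n$ rate, and the hardest index is $\sqrt2$.
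\end{abstract}

\section{Introduction}\label{sec:intro}

We study how accurately the average treatment effect (ATE) on one treated unit can be estimated from a panel with very heavy-tailed errors. The usual approach predicts the untreated outcomes from control units and averages the post-treatment residuals. It was developed by \cite{AG03} and \cite{HCW12}, and its distribution theory by \cite{LB17} and \cite{L20}.

Recently, \cite{LL26} replaced least squares by an average of Wilcoxon rank regressions, and called the resulting estimator {\sf RRMA}. Their Theorems 3 and 6 state that it is asymptotically normal at rate $\sqrt n$, where $n$ is the number of post-treatment periods. The robustness concerns the pre-treatment fit only. The last step is still a sample mean, and their Condition (C10) assumes a central limit theorem for it. In their simulations the effects are bounded and generated independently of the errors, and the errors become Gaussian once treatment starts. If the errors are symmetric $\nu$-stable throughout, that sample mean contains an independent noise term of order $n^{1/\nu-1}$, which does not vanish for $\nu\le1$. We ask whether some other estimator can keep the root-$n$ rate for such effects without (C10).

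Existing results cover two extremes. For a general distribution with only a moment of order below two, the mean can be estimated only at a polynomially slower rate \citep{DLLO16}. For a constant effect, \cite{ABCIP23} give efficient root-$n$ estimators even with Cauchy outcomes, and they also treat parametric effects. Theirs is the closest efficiency theory we know. It does not cover an effect with an unknown distribution, whose mean is generally different from the limit of a median or rank contrast.

When the effect is independent of the error, its distribution solves a deconvolution problem \citep{HSC97}. \cite{BC09} and \cite{P17} study linear functionals of a deconvolved density over smoothness classes, with a known error law. \cite{N97} estimates the error law from a second sample, and \cite{M07} exploits compact support to estimate the density. To our knowledge, the minimax rate for the mean of a compactly supported distribution has not been determined even when the errors are known to be Cauchy.

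This paper makes three contributions, under the conditions listed in Section~\ref{sec:theory}. First, we prove a lower bound for all estimators when the error density is sufficiently smooth. It is the classical two-sample bound, with the error variance truncated at an explicit radius $R_n\to\infty$. Hence the root-$n$ rate cannot be extended to Cauchy errors, to any infinite-variance Student law, or to symmetric stable laws with index in $(1,2)$. Second, we give an estimator and a confidence interval which show that the constant in this bound is exact. Third, we show that the root-$n$ rate does extend to less smooth error densities, however heavy their tails.

The use of polynomial approximation for both upper and lower bounds follows \cite{LNS99} and \cite{CL11}. The potential in our proofs is the classical one for exponential weights \citep{MS84,ST97}. Our three regimes correspond to the known regimes of Markov--Bernstein inequalities for these weights; see \cite{NT86} and \cite{Lub07}. All proofs are in the Supplementary Material at the end of the paper.

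\section{Methodology}\label{sec:method}
\subsection{Notation and model set-up}

There are $T_1$ periods before treatment and $T_2=T-T_1$ after it. We write $n=T_2$ and let $n\to\infty$ with $T_2=O(T_1)$. The treated unit satisfies
\begin{equation}\label{eq:model}
Y_{1t}=\bm X_t^\top\bm\beta+e_t,\qquad e_t=\epsilon_t+{\rm I}(t>T_1)\Delta_{1t},\qquad t=1,\dots,T.
\end{equation}
The vector $\bm X_t$ contains the outcomes of the controls, which we treat as fixed. The intercept is absorbed in $\epsilon_t$. The ATE is $\Delta_1=\E\Delta_{1t}$.

The transform of a measure $\mu$ is $\int e^{i\omega x}\mu(dx)$, and $\|\mu\|$ is its total variation norm. We fix a reference density $g$ with transform $\varphi$, and put
\[
V(R)=\int_{|x|\le R}x^2g(x)\,dx .
\]
For $R,\delta>0$, let $s=s_{R,\delta}$ be the odd continuous function that equals $x$ on $[0,R]$, falls linearly to zero on $[R,(1+\delta)R]$, and vanishes beyond that.

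\subsection{A corrected trimming estimator}

We estimate the slopes by rank regression \citep{J72}:
\[
\hat{\bm\beta}\in\arg\min_{\bm b}\sum_{t<t'\le T_1}\big|Y_{1t}-Y_{1t'}-(\bm X_t-\bm X_{t'})^\top\bm b\big| .
\]
Let $\hat e_t=Y_{1t}-\bm X_t^\top\hat{\bm\beta}$. Let $\hat\varphi_1$ and $\hat\varphi_2$ be the empirical characteristic functions of these residuals before and after treatment. Their ratio estimates the characteristic function of $\Delta_{1t}$, whose derivative at zero is $i\Delta_1$. We replace differentiation by integration against a complex measure $\lambda$:
\begin{equation}\label{eq:est}
\hat\Delta_1(\lambda)=\re\int\frac{\hat\varphi_2(\omega)}{\hat\varphi_1(\omega)}\,{\rm I}\{|\hat\varphi_2(\omega)|<2|\hat\varphi_1(\omega)|\}\,\lambda(d\omega).
\end{equation}

\subsection{Choice of the weighting measure}\label{sec:lambda}

Let $1\le\kappa\le2$ and $\gamma_\kappa=\int_0^1u^{\kappa-1}(1-u^2)^{-1/2}du$. For $\varsigma>0$ and an integer $k$, define
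\begin{equation}\label{eq:ar}
Q(\omega)=\varsigma|\omega|^\kappa,\qquad a=(\gamma_\kappa k/\varsigma)^{1/\kappa},\qquad r_k=\frac{\varsigma\kappa}{\gamma_\kappa}\int_1^a u^{\kappa-2}\,du .
\end{equation}
Fix $\delta\in(0,1)$, and take $R=(1+\delta)r_k$ and $s=s_{R,\delta}$. We start from a measure that represents smoothed trimming at $R$:
\[
\lambda_0(d\omega)=\tilde s(\omega)e^{-\omega^4}{\rm I}(|\omega|\le a)\,d\omega,\qquad \tilde s(\omega)=\frac1{2\pi}\int s(x)e^{-i\omega x}dx .
\]
To remove its bias, we add a measure $\lambda_1$ on $[-a,a]$ that minimizes $\int e^Qd|\lambda_1|$ subject to
\begin{equation}\label{eq:mom}
\int P\,d(\lambda_0+\lambda_1)=-iP'(0)\quad\text{for all polynomials $P$ of degree at most $d$}.
\end{equation}
This is a convex problem with $d+1$ linear constraints, and it does not involve the data. A minimizer exists by weak-$*$ compactness.

Given $\sigma>0$, the tuning parameters are $\varsigma=(1+\delta)\sigma$ and $k=\lceil(1+\delta)k_n\rceil$, with
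\[
\begin{array}{lll}
k_n=\dfrac{\log n}{(\log\log n)^{1/3}},& d=\lceil\log n\rceil,&\text{if }\kappa=1,\\[3mm]
k_n=\dfrac{\kappa}{2(\kappa-1)}\,\dfrac{\log n}{\log\log n},& d=k,&\text{if }\kappa>1.
\end{array}
\]
We write $\hat\Delta_1=\hat\Delta_1(\lambda_0+\lambda_1)$, and estimate its variance by
\[
\hat v_n^2=\Big(\frac1{T_1}+\frac1{T_2}\Big)\frac1{T_1}\sum_{t\le T_1}s(\hat e_t)^2 .
\]

\section{Theoretical results}\label{sec:theory}
\subsection{The efficiency bound when the error density is very smooth}

We use the following conditions.
\begin{enumerate}
\item[(A1)] The errors $\epsilon_1,\dots,\epsilon_T$ are i.i.d.\ with a density $g_1$ such that $|g_1-g|\le n^{-1/4}g$. The effects are i.i.d.\ with a law $\Pi$ on $[-B,B]$ and are independent of the errors. Here $B>0$ is fixed.
\item[(A2)] The dimension of $\bm X_t$ is fixed and $\max_t\|\bm X_t\|_2=O(1)$. The smallest eigenvalue of the pre-treatment sample covariance of $\bm X_t$ is bounded away from zero.
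\item[(A3)] The density $g$ is positive and continuous. For some $\nu\in(0,2]$, the function $|x|^{1+\nu}g(x)$ has finite positive limits as $x\to\infty$ and as $x\to-\infty$.
\item[(A4)] The function $\varphi$ has no real zero, and $\liminf_{|\omega|\to\infty}|\omega|^{-\kappa}\log|\varphi(\omega)|\ge-\sigma$.
\item[(A5)] The function $\varphi$ is three times continuously differentiable away from zero, and $\limsup_{|\omega|\to\infty}|\omega|^{-\kappa}\log|\varphi^{(l)}(\omega)|\le-\sigma$ for $l=0,1,2,3$.
\end{enumerate}
Let $\mathcal P_n$ be the set of all $(\bm\beta,g_1,\Pi)$ allowed by (A1). A statement holds uniformly if it holds along every sequence of members of $\mathcal P_n$.

Condition (A1) leaves the error law unknown within a neighborhood of $g$, as is usual for local minimax bounds. Its independence assumptions are stronger than the weak dependence allowed by \cite{LL26}. Condition (A2) is needed only for the rank regression. Condition (A3) makes the variance infinite and does not require symmetry. Conditions (A4) and (A5) bound the smoothness of $g$ from above and from below. The estimator needs only (A4), and the lower bound needs only (A5).

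Define the critical radius
\begin{equation}\label{eq:Rn}
R_n=\begin{cases}
\dfrac{2\sigma}{\pi}\log\log n,&\kappa=1,\\[3mm]
\dfrac{\kappa}{\kappa-1}\Big(\dfrac{\sigma}{\gamma_\kappa}\Big)^{1/\kappa}\Big\{\dfrac{\kappa}{2(\kappa-1)}\,\dfrac{\log n}{\log\log n}\Big\}^{1-1/\kappa},&1<\kappa\le2,
\end{cases}
\end{equation}
and let
\[
v_n^2=\Big(\frac1{T_1}+\frac1{T_2}\Big)V(R_n).
\]
Two deterministic facts explain this radius. In both, $\varsigma>0$, $\kappa\in[1,2]$ and $\delta\in(0,1)$ are fixed, and $k$ is sufficiently large.

\begin{proposition}\label{pr:1}
For $|r|\le(1-\delta)r_k$ there is a polynomial $P_r$ of degree less than $k$, depending continuously on $r$, such that
\[
\Big|\frac{d^l}{d\omega^l}\{P_r(\omega)-e^{ir\omega}\}\Big|\le k^{-3}e^{Q(\omega)},\qquad \omega\in\R,\quad l=0,1,2,3.
\]
\end{proposition}

\begin{proposition}\label{pr:2}
Let $R=(1+\delta)r_k$ and $0\le d-k=o(a\sqrt{\log k})$. Then \eqref{eq:mom} has a solution with $\int e^Qd|\lambda_1|\le k^{-3}$.
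\end{proposition}

\begin{thm}\label{th:1}
Suppose (A1), (A3) and (A5) hold with $1\le\kappa\le2$. For every sequence of estimators $\tilde\Delta_1$ and every $z>0$,
\[
\liminf_{n\to\infty}\ \sup_{\mathcal P_n}\ \Pr\big(|\tilde\Delta_1-\Delta_1|>zv_n\big)\ge\Pr\{|\mathcal N(0,1)|>z\}.
\]
This remains true if $\bm\beta$ is known. If it is also known that $g_1=g$, it holds with $1/T_1$ deleted from $v_n^2$.
\end{thm}

\begin{thm}\label{th:2}
Suppose (A1)--(A4) hold with $1\le\kappa\le2$, and fix $\delta\in(0,1)$. Then the estimator of Section~\ref{sec:lambda} satisfies, uniformly,
\begin{equation}\label{eq:lin}
\hat\Delta_1-\Delta_1=\frac1{T_2}\sum_{t>T_1}s(\epsilon_t)-\frac1{T_1}\sum_{t\le T_1}s(\epsilon_t)+o_p(v_n),
\end{equation}
\[
(\hat\Delta_1-\Delta_1)/\hat v_n\stackrel{d}{\to}\mathcal N(0,1),\qquad \hat v_n\le\{(1+\delta)^3+o_p(1)\}v_n .
\]
\end{thm}

\begin{remark}
By Proposition~\ref{pr:1}, a small change in the law of an effect confined to $[-B,B]$ can imitate rare effects of size nearly $R_n$. An estimator must therefore give full weight to residuals up to that size. By Proposition~\ref{pr:2}, it may discard larger residuals, because a small correction removes the resulting bias. Neither the bound nor the estimator depends on $B$. In particular, any fixed amount of unrestricted heterogeneity rules out the root-$n$ rate that is available for a constant effect.
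\end{remark}

\subsection{Root-$n$ estimation when the error density is less smooth}

The next result uses no tail condition.

\begin{thm}\label{th:3}
Suppose (A1) and (A2) hold, and $|\varphi(\omega)|\ge e^{-Q_0(|\omega|)}$ for a continuous nondecreasing function $Q_0$ with $\int_1^\infty\omega^{-2}Q_0(\omega)\,d\omega<\infty$. Then there is a measure $\lambda$, depending only on $(Q_0,B,n)$, such that $\hat\Delta_1(\lambda)-\Delta_1=O_p(n^{-1/2})$ uniformly.
\end{thm}

For $0<\alpha<1/2$, let $L_n(\alpha)$ be the infimum of all $L$ for which some interval $\tilde\Delta_1\pm L$ has coverage at least $1-\alpha$ throughout $\mathcal P_n$. Let $z_{\alpha/2}$ be the upper $\alpha/2$ standard normal quantile.

\begin{corollary}\label{co:1}
Suppose (A1)--(A5) hold. If $0<\kappa<1$, then $L_n(\alpha)\asymp n^{-1/2}$. If $1\le\kappa\le2$, then $L_n(\alpha)\sim z_{\alpha/2}v_n$ and $\sqrt n\,v_n\to\infty$.
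\end{corollary}

\begin{remark}
The interval $\hat\Delta_1\pm z_{\alpha/2}\hat v_n$ has asymptotic coverage $1-\alpha$ by Theorem~\ref{th:2}. It stays valid if $\sigma$ or $\kappa\le2$ is chosen too large, since (A4) then still holds. Near-optimal length is guaranteed only for the correct values. We do not treat their data-driven choice, serial dependence, or effects that depend on the errors.
\end{remark}

\section{Examples}

Conditions (A3)--(A5) hold in each of the following examples. Since iterated logarithms grow very slowly, the formulas describe limits and are not meant as small-sample approximations.

\medskip\noindent\textbf{Example 1} For Cauchy errors with scale $\sigma$, we have $\nu=\kappa=1$ and $V(R)\sim2\sigma R/\pi$. Hence
\[
v_n^2\sim\frac{4\sigma^2}{\pi^2}\Big(\frac1{T_1}+\frac1{T_2}\Big)\log\log n .
\]

\noindent\textbf{Example 2} For symmetric stable errors, $\varphi(\omega)=\exp(-\sigma|\omega|^\nu)$ and $\kappa=\nu$. The rate is $n^{-1/2}$ when $\nu<1$. When $1<\nu<2$,
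\[
nv_n^2\asymp\Big(\frac{\log n}{\log\log n}\Big)^{(\nu-1)(2-\nu)/\nu}.
\]
The exponent is largest at $\nu=\sqrt2$. Thus stable errors with index $1/2$, which have no mean, allow a faster rate than those with index $3/2$.

\medskip\noindent\textbf{Example 3} For Student errors with $\nu\le2$ degrees of freedom, $\varphi(\omega)$ is proportional to $|\omega|^{\nu/2}K_{\nu/2}(\sqrt\nu|\omega|)$, where $K$ is the modified Bessel function. So $\kappa=1$ and $\sigma=\sqrt\nu$. We obtain $V(R_n)\asymp(\log\log n)^{2-\nu}$ for $\nu<2$, and $V(R_n)\sim2\log\log\log n$ for $\nu=2$. Student and stable laws with the same tail index $\nu<1$ therefore have different minimax rates.

\section*{Supplementary Material}

Positive constants $c,C$ may depend on the fixed quantities, including $\delta$, but not on $k$, $n$ or the member of $\mathcal P_n$. Throughout, $\zeta$ is a fixed smooth function that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. From \eqref{eq:ar},
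\[
c\sqrt k\le a\le Ck,\qquad c\log k\le r_k\le Ck .
\]
If $\varsigma=(1\pm\delta)\sigma$ and $k=\lceil(1\pm\delta)k_n\rceil$, with the same sign in both, direct calculation gives $e^{O(k)}=n^{o(1)}$ and
\begin{equation}\label{eq:scale}
r_k\sim(1\pm\delta)R_n,\qquad Q(a)=\gamma_\kappa k,\qquad
(k/a)^k=\begin{cases}n^{o(1)},&\kappa=1,\\ n^{(1\pm\delta)/2+o(1)},&\kappa>1.\end{cases}
\end{equation}

Under (A3), $g(x)\asymp(1+|x|)^{-1-\nu}$. Consequently $g*g\le Cg$, and $g(y)\le Cg(x)$ whenever $|y|\ge|x|/2$ or $|y-x|\le B$. Also, $V$ tends to infinity and is regularly varying with index $2-\nu$. Integrating the tails gives
\begin{equation}\label{eq:M}
M(R):=\int\min(|x|,R)g(x)\,dx=o\{V(R)^{1/2}\}.
\end{equation}
We write $V_s=\int s^2g$, so that $V(R)\le V_s\le V((1+\delta)R)$.

\subsection*{S.1\quad A logarithmic potential}

Let $\Gamma(z)=\arccosh\{(|z-1|+|z+1|)/2\}$ be the Green function of $\mathbb C\setminus[-1,1]$. It satisfies the classical identities
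\[
\Gamma(z)=|\im\arcsin z|=\log2+\int_{-1}^1\frac{\log|z-x|}{\pi\sqrt{1-x^2}}\,dx .
\]
The definition gives $\Gamma(x+iy)\ge\arcsinh|y|$ and $|\Gamma(z)-\Gamma(z')|\le(2|z-z'|)^{1/2}$. The first identity gives $\Gamma(z)\le|\im z|+C|z|^3$ for $|z|\le1/2$. In particular, $\Gamma(z)\le C|z|$ for all $z$. Define
\[
U(z)=\frac{\varsigma\kappa}{\gamma_\kappa}\int_0^a\Gamma(z/u)u^{\kappa-1}du .
\]

\begin{lemma}\label{le:U}
(i) $U(z)=c_k+\int\log|z-x|\,\varrho(dx)$, where $c_k$ is a constant and $\varrho$ is an atomless positive measure of mass $k$ on $[-a,a]$.

(ii) $U=Q$ on $[-a,a]$, and $U\le Q$ on $\R$.

(iii) $|U(z)-U(z')|\le Ck|z-z'|^{1/2}$.

(iv) For fixed $y\ge1$ and all real $\omega$,
\[
yr_k-C_y\le U(\omega\pm iy)\le yr_k+C_y(1+|\omega|^\kappa).
\]
\end{lemma}

\begin{proof}
For (i), take $\varrho$ to be the corresponding mixture of arcsine laws on $[-u,u]$. Its mass is $\varsigma a^\kappa/\gamma_\kappa=k$. Part (ii) holds because $\Gamma=0$ on $[-1,1]$ and integration by parts gives $\kappa\int_0^1u^{\kappa-1}\arccosh(1/u)\,du=\gamma_\kappa$. Part (iii) follows from the H\"older bound on $\Gamma$.

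For (iv), let $z=\omega\pm iy$. The lower bound follows by integrating $\Gamma(z/u)\ge y/u-y^3/(6u^3)$ over $[1,a]$. For the upper bound, use $\Gamma(z/u)\le(2|z|/u)^{1/2}$ when $u\le2|z|$, and $\Gamma(z/u)\le y/u+C|z|^3/u^3$ otherwise. The term $y/u$ contributes at most $yr_k$, and the others contribute $O(|z|^\kappa)$.
\end{proof}

\subsection*{S.2\quad Proofs of the propositions}

\begin{proof}[Proof of Proposition~\ref{pr:1}]
Choose $x_1<\dots<x_k$ with $\varrho([-a,x_j])=j-1/2$, and put $p(z)=e^{c_k}\prod_j(z-x_j)$. The distribution functions of $\varrho$ and of the counting measure of the $x_j$ differ by at most $1/2$. The total variation of $x\mapsto\log|z-x|$ on $[-a,a]$ is at most $2\log(1+2a/|\im z|)$. Integration by parts therefore gives
\begin{equation}\label{eq:disc}
\big|\log|p(z)|-U(z)\big|\le\log(1+2a/|\im z|).
\end{equation}
Let $\omega$ be real and $|w-\omega|\le k^{-2}$. Since $p$ has real zeros, \eqref{eq:disc} and Lemma~\ref{le:U}(ii)--(iii) yield
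\[
|p(w)|\le|p(\re w+ik^{-2})|\le Ck^3e^{Q(\omega)}.
\]

Fix $y\ge1$. By \eqref{eq:disc} and Lemma~\ref{le:U}(iv), $|p|\ge c_yk^{-1}e^{yr_k}$ on the lines $\im z=\pm y$. If $x\ge2a$ and $a\ge y$, each ratio $|x+iy-x_j|/|2a+iy-x_j|$ is at least $\max\{1,x/(8a)\}$. Hence $|p(x+iy)|\ge\{x/(8a)\}^2|p(2a+iy)|$, and similarly for $x\le-2a$. It follows that
\[
\int_{|\im z|=y}\frac{|dz|}{|p(z)|}\le C_yk^2e^{-yr_k}.
\]

Let $P_r$ interpolate $e^{irz}$ at $x_1,\dots,x_k$. Apply the residue theorem on long rectangles to obtain Hermite's formula
\[
e^{irw}-P_r(w)=\frac{p(w)}{2\pi i}\oint_{|\im z|=y}\frac{e^{irz}}{p(z)(z-w)}\,dz .
\]
For $|r|\le(1-\delta)r_k$, its modulus is at most $C_yk^5e^{-\delta yr_k}e^{Q(\omega)}$. Cauchy's estimate on $|w-\omega|\le k^{-2}$ bounds the first three derivatives at the cost of a factor $6k^6$. Since $r_k\ge c\log k$, a sufficiently large fixed $y$ proves the claim.
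\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:2}]
Let $P$ have degree at most $d$, with $|P|\le e^Q$ on $[-a,a]$. The function $\log|P(z)|-U(z)-(d-k)\Gamma(z/a)$ is subharmonic off $[-a,a]$. It is bounded above near infinity and nonpositive on $[-a,a]$. By the maximum principle,
\begin{equation}\label{eq:BW}
|P(z)|\le\exp\{U(z)+C\ell|z|\},\qquad \ell=(d-k)/a=o(\sqrt{\log k}).
\end{equation}
Let $F(x)=(2\pi)^{-1}\int P(\omega)e^{-\omega^4-i\omega x}d\omega$. Move the path of integration to $\im\omega=-y\,{\rm sign}(x)$ for a fixed $y\ge1$. By \eqref{eq:BW} and Lemma~\ref{le:U}(iv),
\[
|F(x)|\le\exp\{C_y(1+\ell^2)-y(|x|-r_k)\}.
\]
Since $\int xF(x)\,dx=-iP'(0)$, we have
\[
D(P):=-iP'(0)-\int P\,d\lambda_0=\int\{x-s(x)\}F(x)\,dx+\int_{|\omega|>a}P(\omega)\tilde s(\omega)e^{-\omega^4}d\omega .
\]
Here $|x-s(x)|\le|x|{\rm I}(|x|>R)$, so the first term has modulus at most $k^{1+o(1)}e^{-\delta yr_k}$. The second is $O(R^2e^{-a^4/2})$ by \eqref{eq:BW} and Lemma~\ref{le:U}(ii). A sufficiently large fixed $y$ gives $|D(P)|\le k^{-3}$.

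Thus the linear functional $D$ has norm at most $k^{-3}$ with respect to $\max_{[-a,a]}|P|e^{-Q}$. By the Hahn--Banach and Riesz theorems, $D(P)=\int P\,d\lambda_1$ for a measure with the stated bound.
\end{proof}

\subsection*{S.3\quad Proof of Theorem~\ref{th:1}}

We may take $\bm\beta$ to be known, so that the $e_t$ are observed. Fix $\delta\in(0,1)$. In this proof,
\[
\varsigma=(1-\delta)\sigma,\qquad k=\lceil(1-\delta)k_n\rceil,\qquad R=\frac{1-\delta}{1+\delta}\,r_k,\qquad s=s_{R,\delta}.
\]

\emph{Step 1: a signed measure on $[-B,B]$.} With $P_r$ from Proposition~\ref{pr:1}, put
\[
P(\omega)=\int s(r)g(r)P_r(\omega)\,dr=\sum_{j<k}b_j\omega^j,\qquad H(\omega)=P(\omega)-\int s(r)g(r)e^{ir\omega}dr .
\]
Then $|H^{(l)}|\le k^{-1}e^Q$ for $l\le3$. In particular, $|P|\le e^{Ck}$ on $[-a,a]$. The maximum principle gives $|P(z)|\le e^{Ck+k\Gamma(z/a)}$, and Cauchy's estimate on $|z|=a$ gives $|b_j|\le e^{Ck}a^{-j}$.

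Let $\Lambda$ be the law of a sum of $k$ independent uniform variables on $[-B/k,B/k]$, with transform $\varphi_\Lambda$. For $j\le k$, its distributional derivative $\Lambda^{(j)}$ is a measure on $[-B,B]$ of norm at most $(k/B)^j$. The measure $\mu_0=\sum_jb_ji^j\Lambda^{(j)}$ has transform $P\varphi_\Lambda$, and $\|\mu_0\|\le e^{Ck}(k/a)^k$. Its mass is $\int sg+O(1/k)$, and its first moment is $\int xsg+O(1/k)$.

Let $\mathsf D_0$ be the unit mass at zero, and set $\mu=\re\mu_0-\{\re\mu_0(\R)\}\mathsf D_0$. By \eqref{eq:scale} and the inequality $xs(x)\ge s(x)^2$,
\begin{equation}\label{eq:mu}
\mu(\R)=0,\qquad\|\mu\|\le n^{(1-\delta)/2+o(1)},\qquad m_1:=\int x\,\mu(dx)\ge V_s-o(1).
\end{equation}

\emph{Step 2: its score.} Let $q=(g*\mu)/g$, so that $\int qg=0$. We show that
\begin{equation}\label{eq:q}
\|q\|_\infty\le CR,\qquad I:=\int q^2g\sim V_s .
\end{equation}
Put $f=g*\Lambda$. This is a density with $f\le Cg$. The function $g*\mu_0-f*(sg)$ has transform
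\[
\varphi\cdot(\zeta\varphi_\Lambda H)+(1-\zeta)\varphi\varphi_\Lambda H .
\]
The derivatives of order at most three of $\zeta\varphi_\Lambda H$ have $L_1$ norms $O(1/k)$. The same holds for $(1-\zeta)\varphi\varphi_\Lambda H$, by (A5) and $\varsigma<\sigma$. The inverse transforms of these two functions are therefore bounded by $Ck^{-1}(1+|x|)^{-3}\le Cg(x)/k$. Since $g*g\le Cg$,
\[
q(x)=\frac1{g(x)}\int s(r)g(r)f(x-r)\,dr+O\{M(R)\}
\]
uniformly in $x$.

On $|r|\le|x|/2$ we have $f(x-r)\le Cg(x)$, so this region contributes $O\{M(R)\}$. On the remaining region, $g(r)\le Cg(x)$ and $|s(r)-s(x)|\le C\min(|x-r|,R)$. Replacing $s(r)$ by $s(x)$ there also costs $O\{M(R)\}$. Hence
\[
q(x)=s(x)h(x)+O\{M(R)\},\qquad h(x)=\int{\rm I}(|x-y|>|x|/2)\frac{g(x-y)}{g(x)}f(y)\,dy .
\]
The function $h$ is bounded. By (A3), $f\le Cg$ and dominated convergence, $h(x)\to1$ as $|x|\to\infty$, uniformly in $k$. Now \eqref{eq:q} follows from \eqref{eq:M} and $V_s\to\infty$.

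\emph{Step 3: a least favorable family.} Let
\[
\eta^2=\frac{T_1^{-1}+T_2^{-1}}{I},\qquad\eta_1=\frac{T_2}{T}\eta,\qquad\eta_2=\frac{T_1}{T}\eta,\qquad\pi_n=n^{-\delta/4}.
\]
Then $\eta_1+\eta_2=\eta$ and $I(T_1\eta_1^2+T_2\eta_2^2)=1$. For fixed $u\in\R$, define
\[
g_{[u]}=g(1-u\eta_1q),\qquad \Pi_u=(1-\pi_n)\mathsf D_0+\pi_n\frac{|\mu|}{\|\mu\|}+u\eta\mu .
\]
By \eqref{eq:mu}, $\eta\|\mu\|=o(\pi_n)$, so $\Pi_u$ is eventually a probability measure on $[-B,B]$. By \eqref{eq:q}, $g_{[u]}$ is eventually a density allowed by (A1). The ATE under $\Pi_u$ differs from that under $\Pi_0$ by $u\eta m_1$.

The post-treatment density is
\[
g_{[u]}*\Pi_u=g*\Pi_0+u\eta gq-u\eta_1(gq)*\Pi_u .
\]
Since $\|\Pi_u-\mathsf D_0\|=O(\pi_n)$, we have $g*\Pi_0=g\{1+O(\pi_n)\}$ and $(gq)*\Pi_u=gq+O(\pi_nR)g$. Write $1+Z_t$ for the likelihood ratio of $e_t$ under $u$ against $u=0$. Then
\[
Z_t=-u\eta_1q(e_t)\quad(t\le T_1),\qquad Z_t=u\eta_2q(e_t)+O(\eta\pi_nR)\quad(t>T_1),
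\]
where $\eta\pi_nR=o(n^{-1/2})$. Under $u=0$, the $Z_t$ are independent, centered and uniformly $o(1)$, and their variances sum to $u^2+o(1)$. Lindeberg's theorem and a Taylor expansion give
\begin{equation}\label{eq:LAN}
\sum_t\log(1+Z_t)=uS_n-u^2/2+o_p(1),\qquad S_n\stackrel d\to\mathcal N(0,1).
\end{equation}
Here $S_n$ is $\eta_2\sum_{t>T_1}q(e_t)-\eta_1\sum_{t\le T_1}q(e_t)$ minus its mean.

We apply the local asymptotic minimax theorem \citep[Theorem 3.11.5]{VW96}. It states that if \eqref{eq:LAN} holds for every $u$, then any estimators $\hat u_n$ satisfy
\[
\sup_{\mathcal U\subset\R\text{ finite}}\ \liminf_n\ \max_{u\in\mathcal U}\ {\Pr}_u(|\hat u_n-u|>z)\ge\Pr\{|\mathcal N(0,1)|>z\}.
\]
This proves the theorem with $\eta m_1$ in place of $v_n$. By \eqref{eq:scale}, \eqref{eq:mu}, \eqref{eq:q} and regular variation,
\[
\liminf_n\frac{\eta m_1}{v_n}\ge\Big\{\frac{(1-\delta)^2}{1+\delta}\Big\}^{1-\nu/2}.
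\]
Let $\delta\to0$. If $g_1=g$ is known, use $\eta_1=0$ and $\eta_2=\eta=(nI)^{-1/2}$ in Step 3. \qed

\subsection*{S.4\quad Linearization of the estimator}

\begin{lemma}\label{le:rank}
Under (A1) and (A2), $\max_t|\hat e_t-e_t|=O_p(n^{-1/2})$ uniformly.
\end{lemma}

\begin{proof}
Let $W(\bm b)$ be the average over $t<t'\le T_1$ of
\[
|\epsilon_t-\epsilon_{t'}-(\bm X_t-\bm X_{t'})^\top\bm b|-|\epsilon_t-\epsilon_{t'}| .
\]
This function is convex, vanishes at zero and is minimized at $\hat{\bm\beta}-\bm\beta$. The density of $\epsilon_t-\epsilon_{t'}$ is symmetric. It is bounded below near zero, because it dominates a fixed multiple of the continuous function $x\mapsto\int\min\{g(y),1\}\min\{g(x+y),1\}\,dy$. Thus $\E W(\bm b)\ge c\|\bm b\|_2^2$ near zero.

Write $W$ as an average, over permutations, of means over disjoint pairs. Symmetrization and the contraction inequality then give $\E\sup_{\|\bm b\|_2\le\rho}|W-\E W|\le C\rho T_1^{-1/2}$. By convexity and Markov's inequality, $\Pr(\|\hat{\bm\beta}-\bm\beta\|_2\ge\rho)\le C/(\rho\sqrt{T_1})$ for small $\rho$. The lemma follows from (A2).
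\end{proof}

For a measure $\lambda$, define
\[
m(x)=\re\int e^{i\omega x}\lambda(d\omega),\quad
\psi(x)=\re\int\frac{e^{i\omega x}}{\varphi(\omega)}\lambda(d\omega),\quad
\psi_\Pi(x)=\int\psi(x+\theta)\,\Pi(d\theta).
\]

\begin{lemma}\label{le:lin}
Assume (A1) and (A2). Let $\lambda$ be supported on $[-a,a]$, where $a\le n^{o(1)}$ and $|\varphi|\ge n^{-1/8}$ on $[-a,a]$. Suppose that
\[
\int|\varphi|^{-2}d|\lambda|\le n^{o(1)},\qquad\|\psi'\|_\infty=O(1),\qquad\sup_{|\theta|\le B}|m(\theta)-\theta|=O(n^{-1/2}).
\]
Then, uniformly,
\[
\hat\Delta_1(\lambda)-\Delta_1=\frac1{T_2}\sum_{t>T_1}\psi(e_t)-\frac1{T_1}\sum_{t\le T_1}\psi_\Pi(\epsilon_t)+O_p(n^{-1/2}),
\]
and the two averages have the same expectation.
\end{lemma}

\begin{proof}
Let $\varphi_1$ and $\varphi_\Pi$ be the transforms of $g_1$ and $\Pi$. Put $\varphi_2=\varphi_1\varphi_\Pi$, $\xi_j=\hat\varphi_j-\varphi_j$ and $x=(|\xi_1|+|\xi_2|)/|\varphi_1|$. Since $|\varphi_1-\varphi|\le n^{-1/4}$, we have $|\varphi_1|\ge|\varphi|/2$ on $[-a,a]$ for large $n$. The integrand in \eqref{eq:est} equals
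\[
\varphi_\Pi+(\xi_2-\varphi_\Pi\xi_1)/\varphi_1+O(x^2).
\]
Indeed, if $x\le1/4$, the indicator equals one and we can expand the ratio. If $x>1/4$, the remainder is at most $3+x\le52x^2$.

With $e_t$ in place of $\hat e_t$, we would have $\E|\xi_j(\omega)|^2\le1/T_j$. By Lemma~\ref{le:rank}, using $\hat e_t$ changes $\xi_j$ by $O_p(an^{-1/2})$, uniformly on $[-a,a]$. The integrated remainder is therefore $O_p(n^{-1+o(1)})$. Replacing the denominator $\varphi_1$ by $\varphi$ costs $O_p(n^{-3/4+o(1)})$.

Finally, $\re\int\varphi_\Pi\,d\lambda=\int m\,d\Pi=\Delta_1+O(n^{-1/2})$, and $\xi_2-\varphi_\Pi\xi_1=\hat\varphi_2-\varphi_\Pi\hat\varphi_1$. This gives the stated averages evaluated at $\hat e_t$. Since $\psi$ is Lipschitz, replacing $\hat e_t$ by $e_t$ costs $O_p(n^{-1/2})$. The expectations agree because the effects are independent of the errors.
\end{proof}

\subsection*{S.5\quad Proofs of Theorems~\ref{th:2} and \ref{th:3} and Corollary~\ref{co:1}}

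\begin{proof}[Proof of Theorem~\ref{th:2}]
We check the conditions of Lemma~\ref{le:lin} for $\lambda=\lambda_0+\lambda_1$. Proposition~\ref{pr:2} applies, because $(d-k)/a$ is zero for $\kappa>1$ and is $O\{(\log k)^{1/3}\}$ for $\kappa=1$. Hence $\|\lambda\|\le CR^2$. By (A4) and $\varsigma>\sigma$, we have $|\varphi|\ge ce^{-Q}$. So $|\varphi|\ge n^{-o(1)}$ on $[-a,a]$, and $\int|\varphi|^{-2}d|\lambda|\le n^{o(1)}$.

Apply \eqref{eq:mom} to the Taylor polynomial of $\omega\mapsto e^{i\omega\theta}$. For $|\theta|\le B$ and large $n$,
\[
|m(\theta)-\theta|\le\|\lambda\|\frac{(aB)^{d+1}}{(d+1)!}\le\|\lambda\|\Big(\frac{eaB}{d}\Big)^d=o(n^{-1/2}).
\]
The last step follows from \eqref{eq:scale} if $\kappa>1$. If $\kappa=1$, it follows from $a/d\to0$ and $d\ge\log n$.

Next we show that $\|\psi\|_\infty\le CR$ and $\|\psi'\|_\infty\le C$. Split $\lambda$ into $\zeta\lambda_0$, $(1-\zeta)\lambda_0$ and $\lambda_1$. Wiener's lemma \citep[Chapter VIII]{K04} states that a quotient of two transforms of integrable functions is again such a transform, provided the numerator has compact support and the denominator does not vanish there. Thus $\zeta(\omega)e^{-\omega^4}/\varphi(\omega)$ is the transform of a fixed $h_0\in L_1$. The first part of $\psi$ is $\re\int s(x+y)h_0(y)\,dy$, which satisfies both bounds. The total variation of $s'$ is bounded, so $|\tilde s(\omega)|\le C\omega^{-2}$. Hence the second part and its derivative are bounded. The third part and its derivative are $O(ak^{-3})$. Lemma~\ref{le:lin} therefore applies.

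Up to a uniform $o(1)$ error, $m$ is the convolution of $s$ with the Schwartz function whose transform is $e^{-\omega^4}$. Since $s$ has a bounded Lipschitz constant, $\|m-s\|_\infty\le C$. Also $m(x)=\int\psi(x+y)g(y)\,dy$, and the two bounds on $\psi$ give $\|\psi-m\|_\infty\le CM(R)$.

By \eqref{eq:M}, both $\psi(e_t)-s(\epsilon_t)$ for $t>T_1$ and $\psi_\Pi(\epsilon_t)-s(\epsilon_t)$ for $t\le T_1$ are uniformly $o(V_s^{1/2})$. They have the same mean, so the difference of their averages is $o_p\{(V_s/n)^{1/2}\}$. Since $V_s\asymp V(R_n)\to\infty$, this proves \eqref{eq:lin}.

We have $|s|\le R=n^{o(1)}$, and ${\rm Var}\{s(\epsilon_t)\}\sim V_s$ by (A1) and \eqref{eq:M}. Chebyshev's inequality and Lemma~\ref{le:rank} give $\hat v_n^2=(T_1^{-1}+T_2^{-1})V_s\{1+o_p(1)\}$. Asymptotic normality follows from Lindeberg's theorem. Finally, $(1+\delta)R\sim(1+\delta)^3R_n$, so $\limsup V_s/V(R_n)\le(1+\delta)^6$.
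\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:3}]
By adding $\sqrt\omega$ to $Q_0$, we may assume that $Q_0(\omega)\ge\sqrt\omega$. We use the infinite convolution device of \cite{I34}. For each $j\ge0$, take $n_j=\lceil8Q_0(2^{j+1})\rceil$ uniform variables on $[-e2^{-j},e2^{-j}]$, all independent, and let $\Xi$ be their total sum. The integral condition gives
\[
|\Xi|\le A:=e\sum_jn_j2^{-j}<\infty .
\]
For $2^j\le|\omega|\le2^{j+1}$, each variable in group $j$ has a characteristic function of modulus at most $1/e$. Hence $|\varphi_\Xi(\omega)|\le e^{-8Q_0(|\omega|)}$ for $|\omega|\ge1$.

Take $s=s_{A+B,1}$. Then $\E s(\theta+\Xi)=\theta$ for $|\theta|\le B$. Define $a$ by $Q_0(a)=(\log n)/8$, so that $a\le\log^2n$, and let
\[
\lambda(d\omega)=\tilde s(\omega)\varphi_\Xi(\omega){\rm I}(|\omega|\le a)\,d\omega .
\]
Then $|m(\theta)-\theta|\le C/n$ on $[-B,B]$, and $\int(1+|\omega|)|\varphi|^{-2}d|\lambda|\le C$. In particular, $\psi$ and $\psi'$ are bounded uniformly in $n$. Lemma~\ref{le:lin} and Chebyshev's inequality complete the proof.
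\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:1}]
For $\kappa\ge1$, combine Theorems~\ref{th:1} and \ref{th:2} and let $\delta\to0$. For $\kappa<1$, Theorem~\ref{th:3} applies with $Q_0(\omega)=C+2\sigma\omega^\kappa$. For the lower bound, consider two laws $\Pi$ on $\{-B,B\}$ that give $B$ the probabilities $1/2\pm cn^{-1/2}$. Their means differ by $4Bcn^{-1/2}$. Even if the effects were observed, the total variation distance between the two experiments would be $O(c)$. For small $c$ this is less than $1-2\alpha$, so an interval with coverage $1-\alpha$ under both cannot be shorter than the difference of the means.
\end{proof}

\end{document}
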